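# Sums of three strongly pseudo-monotone operators give PPAD-hard variational inequalities, with application to the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Jolaoso, Taiwo, Alakoya and Mewomo gave a projection method for pseudo-monotone variational inequalities and applied it to the split equality problem in a product space. We study how far pseudo-monotonicity and product spaces can be combined. We consider operators that are strongly pseudo-monotone with modulus 1, are κ-Lipschitz, and have norm between 1 and κ on a feasible set inside the unit ball. For a sum of three such operators, we prove that reaching residual 1/κ is PPAD-hard, with κ and the dimension polynomially bounded. In the worst case it also takes $2^{\Omega(\kappa^{1/4})}$ exact evaluations, even with randomization. Both results hold when one summand is a known strongly monotone affine map, and both carry over to split equality variational inequalities with three agents. For two agents of this class, polynomially many exact evaluations and projections suffice.

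**Keywords** Variational inequality · Strongly pseudo-monotone operator · Split equality problem · Lower bound · PPAD

**Mathematics Subject Classification** 65K15 · 47J20 · 90C33 · 68Q17

## 1 Introduction

Given a closed convex set $C\neq\emptyset$ in a real Hilbert space $H$ and an operator $F:H\to H$, the variational inequality $VI(C,F)$ asks for

$$x\in C\quad\text{with}\quad\langle Fx,y-x\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Projection methods for (1.1), starting with that of Korpelevich (1976), have been extended from monotone to pseudo-monotone operators. Khanh and Vuong (2014) obtained linear convergence in the strongly pseudo-monotone Lipschitz case. Anagnostides et al. (2025) gave a polynomial-time method in finite dimension whenever a Minty solution exists.

Jolaoso et al. (2020) combined a projection and contraction step for a pseudo-monotone operator with a steepest descent step for a strongly monotone one. They then treated the split equality problem in a product space. Their Lemmas 4.2–4.4 transfer strong monotonicity, Lipschitz continuity and demicontractivity from the factors to the product. There is no such lemma for pseudo-monotonicity, and their application uses a monotone operator.

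The natural next problem has $m$ agents, with operators $A_i$, closed convex sets $C_i$ and bounded linear maps $U_i$. It is $VI(\Omega,\mathbf A)$, where

$$\Omega=\Big\{(x_i)\in\prod_{i=1}^m C_i:\ U_1x_1=\dots=U_mx_m\Big\},\qquad \mathbf A(x_1,\dots,x_m)=(A_1x_1,\dots,A_mx_m).\tag{1.2}$$

For $C_i=C$ and $U_i=I$ this is $VI(C,A_1+\dots+A_m)$. Products need not inherit generalized monotonicity (Crouzeix and Hassouni 1994). That fact blocks the usual proof, but it does not rule out an efficient algorithm.

Hardness is known for general Lipschitz operators, both in evaluations (Hirsch et al. 1989; Chen and Teng 2007) and for the class PPAD (Papadimitriou 1994; Chen and Deng 2009; Rubinstein 2015). Exponential query bounds have recently been extended to min-max problems (Bernasconi et al. 2026). These results do not concern a fixed number of pseudo-monotone summands. A bounded planar field is a sum of three positive multiples of constant vectors, and these are pseudo-monotone. In the plane, however, grid search reaches inverse-polynomial accuracy in polynomial time.

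Our contributions, for the κ-regular operators of Definition 2.2, are as follows.

- For three summands, (1.1) is PPAD-hard at accuracy $1/\kappa$, with κ and the dimension polynomially bounded. The hard operators can be evaluated to any precision in polynomial time (Theorem 3.5).
- The same problem requires $2^{c\kappa^{1/4}}$ exact evaluations, even for randomized methods (Theorem 3.5).
- Problem (1.2) can be solved with polynomially many exact evaluations and projections when $m=2$, and cannot when $m=3$ (Theorem 4.4).

To our knowledge, no superpolynomial lower bound has been published for a fixed number of polynomially conditioned strongly pseudo-monotone summands at such an accuracy.

Several ingredients are borrowed. Comparing integers through their first differing bit is the dyadic device behind logarithmic bounds for triangular truncation (cf. Kwapień and Pełczyński 1970). The almost orthogonal vectors are those of DeVore (2007), and log-sum-exp smoothing is standard (Nesterov 2005). Searching over the weights of the agents goes back to Negishi (1960).

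## 2 Preliminaries

**Definition 2.1** An operator $A:H\to H$ is *γ-strongly pseudo-monotone* if, for all $x,y\in H$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2 .$$

**Definition 2.2** Let $C$ lie in the closed unit ball and let $\kappa\geq1$. We call $A:H\to H$ *κ-regular on $C$* if it is 1-strongly pseudo-monotone and κ-Lipschitz on $H$, and $1\le\|Ax\|\le\kappa$ for $x\in C$.

**Definition 2.3** A point $x\in C$ is an *ε-solution* of (1.1) if $\operatorname{dist}(0,Fx+N_C(x))\le\varepsilon$, where $N_C$ is the normal cone.

If $F$ is $\ell$-Lipschitz and $\|x-P_C(x-Fx)\|\le\varepsilon$, then $P_C(x-Fx)$ is a $(1+\ell)\varepsilon$-solution. This relates Definition 2.3 to the usual projection residual.

**Definition 2.4** Let $G_N=\{0,\dots,N-1\}^2$. A *grid field* is a map $h=(h_1,h_2):G_N\to\{-1,0,1\}^2$ such that $p+h(p)\in G_N$ for all $p$. A unit square of the grid is *balanced* if the convex hull of the values of $h$ at its corners contains a vector of maximum norm less than $1/3$.

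**Lemma 2.5** (Chen and Teng 2007, Theorem 2.2) *Consider grid fields with values in $\{(0,0),(\pm1,0),(0,\pm1)\}$ that never take opposite nonzero values on one unit square. There is $c>0$ such that, for large $N$, every randomized algorithm that finds a zero of each such field makes at least $cN$ queries in expectation on one of them.*

For these fields, a convex combination of nonzero values on one square has maximum norm at least $1/2$. Hence a balanced square contains a zero.

**Lemma 2.6** (Chen and Deng 2009) *Let a Boolean circuit colour $G_{2^n}$ with three colours. Suppose it uses the first colour on the left side, the second on the rest of the bottom side, and the third on the rest of the boundary. Finding a unit square with all three colours is PPAD-complete.*

Replacing the colours by $(1,0)$, $(0,1)$ and $(-1,-1)$ gives a grid field. A convex combination of two of these vectors has maximum norm at least $1/3$. Hence a balanced square has all three colours.

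**Lemma 2.7** (Guruswami and Sudan 1999) *Given $P\subset\mathbb F_q^2$ and $n\ge1$, one can list all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n|P|}$ points of $P$, in time polynomial in $n$ and $q$.*

## 3 Main results

We first build the operators, and then show that their approximate solutions reveal balanced squares. Fix $n\ge2$, $N=2^n$, a grid field $h$ on $G_N$ and a prime $q\ge3000n^2$. Put

$$\tau=\frac1{1000n},\qquad L=3000n,\qquad\mu=\frac1{10^5n^2},\qquad\rho=\frac1{2\mu},\qquad R=\frac{4\sqrt n}{\mu}.$$

All $O(\cdot)$ constants in this section are absolute.

Binary strings of length at most $n$ are the nodes of a tree. Its leaves are identified with $0,\dots,N-1$ in lexicographic order. We write $v\preceq i$ if $v$ is a prefix of $i$, and then say that $i$ is *under* $v$. Sums over $v\preceq i$ omit the empty string.

---

**Construction 3.1**

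*Step 1: The space.* For a string $w$ of length less than $n$, let $P_w\in\mathbb F_q[X]$ have the bits of $w$ as coefficients. Let $c_w\in\mathbb R^{nq^2}$ have entry $q^{-1/2}$ at the positions $(|w|,a,P_w(a))$, $a\in\mathbb F_q$, and zero elsewhere. These unit vectors are orthogonal for different lengths. For distinct strings of equal length, $0\le\langle c_w,c_{w'}\rangle\le n/q$.

On $Y=\mathbb R^{nq^2}\times\mathbb R^{nq^2}$ define
$$S(\xi,\xi')=(-\xi',\xi),\qquad u_{w0}=(c_w,0),\qquad u_{w1}=(0,c_w).$$
Let $H=(Y\times\mathbb R)^2$, with points $x=(x_1,t_1,x_2,t_2)$.

*Step 2: Convex functions.* Fix a block $r\in\{1,2\}$, usually omitted from the notation. Put $y_v(x)=-\langle Su_v,x_r\rangle$, so that
$$y_{w0}=-\langle u_{w1},x_r\rangle,\qquad y_{w1}=\langle u_{w0},x_r\rangle .$$
Define
$$\varphi(y)=\begin{cases}3\tau,&y\le\tau,\\ 3\tau+(y-\tau)^2/(4\tau),&\tau\le y\le3\tau,\\ y+\tau,&y\ge3\tau.\end{cases}$$
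This function is convex, with $0\le\varphi'\le1$ and $\varphi(y)\ge y+\tau$. For a leaf $j$, let $\varphi_{v,j}$ be the identity if the parent of $v$ is a prefix of $j$, and $\varphi$ otherwise. For leaves $i\le j$ set
$$f_{i,j}(x)=\frac\mu2\|x\|^2-t_r+\sum_{v\preceq i}\varphi_{v,j}(y_v(x)),\qquad Z_j=\sum_{i\le j}e^{Lf_{i,j}} .$$
Put $Z_{-1}=0$ and define $Z_s$ by linear interpolation for $-1\le s\le N-1$. For $s\ge N-1$ put $Z_s=(s-N+2)Z_{N-1}$.

*Step 3: Directions and weights.* Let $\sigma(x)$ be the solution $s$ of $Z_s(x)=1$, and set
$$a_r(x)=L^{-1}\nabla Z_s(x)\big|_{s=\sigma(x)} .$$
Define a probability vector $\pi$ by
$$\pi_j=\min\{1,Z_j\}-\min\{1,Z_{j-1}\}\quad(0\le j\le N-2),\qquad\pi_{N-1}=1-\min\{1,Z_{N-2}\}.$$
Put $\omega^r_j=\max\{\pi_j-\frac14,0\}$.

*Step 4: The operators.* Set
$$g_r(x)=1+\frac12\sum_{(i,j)\in G_N}\omega_i^1(x)\,\omega_j^2(x)\,h_r(i,j)\in\Big[\frac12,\frac32\Big],$$
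$$A_1=g_1a_1,\qquad A_2=g_2a_2,\qquad A_3x=\mu x+(Sx_1,1,Sx_2,1).$$

---

**Lemma 3.2** *The construction is well defined. The operators $A_1,A_2,A_3$ are $(\mu/4)$-strongly pseudo-monotone and $O(n^2)$-Lipschitz on $H$. For $\|x\|\le\rho$ their norms lie between $1/4$ and $O(n^2)$.*

*Proof* Let $i\le j<N-1$. A common prefix of $i$ and $j+1$ is also a prefix of $j$. Therefore
$$\text{either } f_{i,j+1}\equiv f_{i,j},\quad\text{or } f_{i,j+1}\ge f_{i,j}+\tau\text{ everywhere}.\tag{3.1}$$
Write $\Delta_j=Z_j-Z_{j-1}$. Then $\Delta_j\ge e^{Lf_{j,j}}>0$ for $j<N$, and $\Delta_N=Z_{N-1}>0$. So $\sigma$ is well defined and locally Lipschitz, and the same holds for $a_r$ and $\pi$.

For $s>-1$ the function $\Phi_s=L^{-1}\log Z_s$ is $\frac\mu2\|x\|^2$ plus a log-sum-exp of convex functions. It is thus μ-strongly convex, and it increases with $s$. Also $a_r(x)=\nabla\Phi_s(x)$ at $s=\sigma(x)$.

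Suppose that $\langle a_r(x),x'-x\rangle\ge0$. Convexity gives $\Phi_{\sigma(x)}(x')\ge0$, so $\sigma(x')\le\sigma(x)$. Hence
$$0\ge\Phi_{\sigma(x')}(x)\ge\langle a_r(x'),x-x'\rangle+\frac\mu2\|x-x'\|^2 .$$
Thus $a_r$ is $(\mu/2)$-strongly pseudo-monotone, and $g_ra_r$ is $(\mu/4)$-strongly pseudo-monotone. The operator $A_3$ is μ-strongly monotone and 2-Lipschitz.

For $\|x\|\ge R$ we have $f_{0,0}(x)\ge\|x\|(2\sqrt n-\sqrt{n+1})\ge0$ in both blocks. In that region $\pi_0=1$, the factor $g_r$ is constant, and $a_r=\nabla f_{0,0}$ has derivative $\mu I$.

Now let $\|x\|\le R$. The vectors $u_v$, $v\preceq i$, are orthonormal. Hence $\|\nabla f_{i,j}\|\le G:=6\sqrt n$, and $\nabla f_{i,j}$ is $O(n)$-Lipschitz. As $a_r(x)$ is a convex combination of these gradients, $\|a_r(x)\|\le G$. By (3.1) and $L\tau=3$,
$$\|\nabla\Delta_j\|\le\frac{1+e^{-3}}{1-e^{-3}}\,LG\Delta_j\le2LG\Delta_j.\tag{3.2}$$

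Let $k(x)$ be the largest $k\in\{-1,\dots,N-1\}$ with $Z_k(x)<1$. On each set $\{k(x)=k\}$,
$$La_r=\nabla Z_k+b\nabla\Delta_{k+1},\qquad b=\frac{1-Z_k}{\Delta_{k+1}},\qquad\nabla b=-\frac{La_r}{\Delta_{k+1}} .$$
Differentiate this formula almost everywhere on that set. With $b$ frozen, $Z_k+b\Delta_{k+1}$ is a nonnegative combination of the functions $e^{Lf_{i,j}}$ and has value 1 at $x$. Its Hessian therefore has norm at most $L^2G^2+O(Ln)$. By (3.2), the term containing $\nabla b$ has norm at most $2L^2G^2$. So $\|Da_r\|=O(n^2)$.

Every nonzero $\pi_j$ except the last equals $\Delta_j$, and the last is one minus their sum. Thus (3.2) gives $\sum_j\|\nabla\pi_j\|\le4LG$ almost everywhere, so $\|\nabla g_r\|=O(n^{3/2})$. It follows that $g_ra_r$ is $O(n^2)$-Lipschitz on $H$.

Finally, let $\|x\|\le\rho$. The $t_r$-component of $a_r(x)$ is $\mu t_r-1$, and that of $A_3x$ is $\mu t_r+1$. Both have absolute value at least $1/2$, which gives the lower bounds. The upper bounds follow from $\|a_r\|\le G$ and $\rho=O(n^2)$. □

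The next lemma is the core of the argument.

**Lemma 3.3** *Let $x$ be a μ-solution for $A_1+A_2+A_3$ on the ball $\{\|x\|\le\rho\}$. Then the set $\{(i,j):\omega^1_i(x)\omega^2_j(x)>0\}$ is nonempty and lies in a balanced square. Moreover, $\|x\|\le\rho/2$.*

*Proof* We divide the proof into four steps.

*Step 1: Decoding $x$.* Fix $r$ and let $k=k(x)$. Write $Z_{\sigma(x)}=\alpha Z_k+\beta Z_{k+1}$ with $\alpha,\beta\ge0$. Here $\alpha+\beta=1$ if $k<N-1$, while $\alpha>1$ and $\beta=0$ if $k=N-1$. The numbers
$$\theta_{i,k}=\alpha e^{Lf_{i,k}(x)}\quad(i\le k),\qquad\theta_{i,k+1}=\beta e^{Lf_{i,k+1}(x)}\quad(i\le k+1)$$
sum to 1, the second family being absent if $k=N-1$. Define
$$m_v=\sum_{(i,j):\,v\preceq i}\theta_{i,j}\,\varphi_{v,j}'(y_v),\qquad z_r=\sum_vm_vu_v .$$
The $m_v$ are nonnegative and sum to at most 1 on each level of the tree. Hence $\|z_r\|\le\sqrt n$. The vector $a_r(x)-\mu x$ equals $(-Sz_r,-1)$ in block $r$ and vanishes in the other block.

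Choose a normal vector $\zeta x$, $\zeta\ge0$, that realizes the residual, and put $\lambda=\mu(1+g_1+g_2)+\zeta\geq2\mu$. Then
$$\|\lambda x_r+S(x_r-g_rz_r)\|\le\mu,\qquad|\lambda t_r+1-g_r|\le\mu.\tag{3.3}$$
Since $\|(\lambda I+S)x_r\|\ge\|x_r\|$, we get $\|x_r\|\le2\sqrt n$.

We claim that $\lambda\le4\mu$. This is clear if $\zeta=0$. Otherwise $\|x\|=\rho$, so some $|t_r|$ is at least $\rho/2$, while (3.3) gives $\lambda|t_r|\le1$.

Consequently $\|x_r-g_rz_r\|\le9\mu\sqrt n\le\tau/2$. Also $|\langle u_v,z_r\rangle-m_v|\le n/q\le\tau/3$. For every non-leaf node $w$ we conclude that
$$|y_{w0}+g_rm_{w1}|\le\tau,\qquad|y_{w1}-g_rm_{w0}|\le\tau.\tag{3.4}$$

Suppose that all leaves under $w$ are less than $k$. Then $w$ is a prefix of neither $k$ nor $k+1$, so both its children use $\varphi$. By (3.4), $y_{w0}\le\tau$. Hence $\varphi'(y_{w0})=0$ and $m_{w0}=0$, and (3.4) gives $y_{w1}\le\tau$. For such $w$, therefore,
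$$\varphi(y_{w0})=\varphi(y_{w1})=3\tau.\tag{3.5}$$

*Step 2: Concentration on two adjacent leaves.* Assume $k\ge1$. For $i<k$ put
$$E_i=e^{Lf_{i,k}(x)},\qquad T_i=\sum_{i\le i'<k}E_{i'} .$$
We show that $\sum_{i<k}E_i\le1/4$.

Let $w$ be the longest common prefix of $i$ and $k$. Then $i$ is under $w0$, $k$ is under $w1$, and
$$f_{i,k}-f_{k,k}=y_{w0}-y_{w1}+\sum_{w0\prec v\preceq i}\varphi(y_v)-\sum_{w1\prec v\preceq k}y_v.\tag{3.6}$$
By (3.5), each term of the first sum is $3\tau$.

Let $\theta^*=\theta_{k+1,k+1}$ if $k+1$ is a leaf under $w1$, and $\theta^*=0$ otherwise. In the second sum, a right child $v$ has $y_v\ge-\tau$. A left child $v=w'0$ has $y_v\ge-g_rm_{w'1}-\tau$. All leaves under $w'1$ exceed $k$, so only the leaf $k+1$ can contribute to $m_{w'1}$, and it does so for at most one $w'$. The second sum is therefore at least $-g_r\theta^*-(n-1)\tau$.

Let $M_i$ be the sum of the $\theta_{i',j}$ with $i\le i'<k$ and $w\preceq j$. All these $i'$ are under $w$, so $m_{w0}+m_{w1}\ge M_i+\theta^*$. Also $f_{k,k}(x)<0$, because $Z_k(x)<1$. Now (3.4) and (3.6) give
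$$f_{i,k}(x)\le-g_rM_i+4n\tau\le-\tfrac12M_i+0.004.\tag{3.7}$$

Call $i<k$ *exceptional* if $\alpha<1/2$ and $i$ is under the longest common prefix $w^*$ of $k$ and $k+1$. Such an $i$ is under $w^*0$, a non-leaf node that is a prefix of $k$ but not of $k+1$. Hence $f_{i,k+1}\ge f_{i,k}+\tau$. Since $\beta>1/2$, the exceptional $E_i$ sum to at most $2e^{-3}<1/8$.

If $i$ is not exceptional, then $M_i\ge T_i/2$. For $\alpha\ge1/2$ this follows from the terms with $j=k$. For $\alpha<1/2$ the node $w$ is a prefix of both $k$ and $k+1$, so (3.1) gives $M_i\ge T_i$.

The $E_i$ with $T_i\le1/16$ sum to at most $1/16$. By (3.7), every other non-exceptional index has $E_i\le e^{-L/100}=e^{-30n}$. Using (3.1) once more,
$$Z_{k-1}(x)\le\sum_{i<k}E_i\le\frac18+\frac1{16}+2^ne^{-30n}\le\frac14 .$$

For every value of $k$, it follows that $\pi$ has mass at most $1/4$ outside $\{k,k+1\}$. Thus $\omega^r$ is supported on two adjacent indices, and
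$$\sum_j\omega_j^r\ge\frac14.\tag{3.8}$$

*Step 3: The coordinates $t_r$ are small.* Choose $r$ with $|t_r|$ largest, and suppose that $\lambda|t_r|\ge1/100$. Then $|t_r|\ge250n^2$. By (3.3), $g_r-1$ is nonzero and has the sign of $t_r$. We also have $\frac\mu2\|x\|^2\le\frac12|t_r|+1$, and (3.4) gives $|\varphi_{v,j}(y_v)|\le2$.

If $t_r>0$, then every $f_{i,j}(x)$ is at most $-1$, so $Z_{N-1}(x)<1/4$. Thus $\omega^r$ is supported at $N-1$. On that side of the grid $h_r\le0$, so $g_r\le1$, a contradiction.

If $t_r<0$, then $f_{0,0}(x)>0$ and $\omega^r$ is supported at 0. There $h_r\ge0$, so $g_r\ge1$, again a contradiction.

Hence $\lambda|t_r|<1/100$ for both $r$. Together with $\lambda\ge2\mu$ and $\|x_r\|\le2\sqrt n$, this gives $\|x\|\le\rho/2$.

*Step 4: Conclusion.* By Step 2, the support of $\omega^1_i\omega^2_j$ is nonempty and lies in one unit square. We have
$$(g_1-1,g_2-1)=\frac12\Big(\sum_i\omega^1_i\Big)\Big(\sum_j\omega^2_j\Big)\bar h,$$
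where $\bar h$ is a convex combination of the values of $h$ on that square. By (3.3), (3.8) and Step 3, $\|\bar h\|_\infty\le32(0.01+\mu)<1/3$. □

The sums $Z_j$ have exponentially many terms. The flat part of $\varphi$ makes them computable.

**Lemma 3.4** *Let $h$ be given by a circuit, and let $q$ be a prime between $64n(R/\tau)^6$ and twice that number. For rational $x$, the vectors $A_ix$ can be computed to within $2^{-\nu}$ in time polynomial in $n$, $\nu$ and the sizes of $x$ and the circuit. In the same time one can list $O(1)$ indices that include the support of $\omega^r(x)$.*

*Proof* For $\|x\|\ge R$ the formulas are explicit, so let $\|x\|<R$. Call a node $v$ *active* if $y_v>\tau$.

Let $v$ be active, with parent $w$. Then $|\langle c_w,\xi\rangle|>\tau$, where $\xi\in\mathbb R^{q^2}$ is the part of $x_r$ determined by the length and the last bit of $v$. Put
$$P=\{(a,b):|\xi_{ab}|\ge\tau/(2\sqrt q)\},\qquad\text{so that}\qquad|P|\le4q(R/\tau)^2 .$$
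Positions outside $P$ contribute at most $\tau/2$ to the inner product. By Cauchy–Schwarz, the graph of $P_w$ contains more than $q(\tau/R)^2/4$ points of $P$. By the choice of $q$, this number is at least $\sqrt{n|P|}$. So $2n$ applications of Lemma 2.7 give a polynomial-size list containing all active nodes.

Put $Q_v=1$ at the leaves, and $Q_v=\sum_{b\in\{0,1\}}e^{L\varphi(y_{vb})}Q_{vb}$ elsewhere. Then
$$Z_j=e^{L(\mu\|x\|^2/2-t_r)}\Big(\prod_{v\preceq j}e^{Ly_v}+\sum_{w:\,w1\preceq j}Q_{w0}\prod_{v\preceq w0}e^{Ly_v}\Big).$$
If no listed node lies strictly under $v$, then $Q_v(x)=(2e^{3L\tau})^{n-|v|}$ and $\nabla Q_v(x)=0$. The recursion therefore visits polynomially many nodes. All numbers involved are bounded by $e^{\operatorname{poly}(n)}$. So $Z_j(x)$ and $\nabla Z_j(x)$ can be computed to any prescribed number of bits in polynomial time.

The slopes of $s\mapsto Z_s(x)$ are at least $e^{-\operatorname{poly}(n)}$. Both $\sigma(x)$ and the slopes of $s\mapsto\nabla Z_s(x)$ are bounded by $e^{\operatorname{poly}(n)}$. Bisection in $s$ thus yields $a_r(x)$ to the required precision.

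Finally, if $\pi_j>1/4$ and $j<N-1$, then $Z_{j-1}<l/4<Z_j$ for some $l\in\{1,2,3\}$. Solving $Z_s(x)=l/4$ approximately gives $O(1)$ candidates for $j$, to which we add $N-1$. From these candidates we compute $g_r(x)$. □

**Theorem 3.5** *Consider the problem of finding a $(2/\kappa)$-solution of $VI(C,A_1+A_2+A_3)$, where $C$ is the unit ball of $\mathbb R^d$ and the three operators are κ-regular on $C$.*

(i) *The problem is PPAD-hard. This holds for instances in which $d$ and κ are polynomially bounded in the input size and the operators can be evaluated to any number of bits in polynomial time.*

(ii) *There is an absolute $c>0$ with the following property. For every large κ there is $d=O(\kappa^{5/4})$ such that any randomized method that succeeds with probability at least $1/2$ on every instance needs at least $2^{c\kappa^{1/4}}$ exact evaluations in the worst case.*

*Both statements hold with $A_3$ affine, strongly monotone and known in advance.*

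*Proof* Replace each operator of Construction 3.1 by $x\mapsto8A_i(\rho x)$. Since $8\rho\mu/4=1$, Lemma 3.2 shows that the new operators are κ-regular on the unit ball whenever $\kappa\ge C_0n^4$, for an absolute constant $C_0\ge10^5$. If $x$ is a $(2/\kappa)$-solution of the new problem, then $\rho x$ is a μ-solution of the old one.

(i) Take the grid field obtained from Lemma 2.6, the prime of Lemma 3.4, and $\kappa=C_0n^4$. The dimension $d=4nq^2+2$ is polynomial in $n$, and Lemma 3.4 supplies the evaluation routines.

An exact solution exists by compactness and continuity. By Lemma 3.3 it has norm at most $1/2$, so it is a zero of the sum, and rounding it gives a valid rational output of polynomial size. From any valid output, Lemmas 3.3 and 3.4 produce $O(1)$ squares, one of which is balanced. That square has all three colours.

(ii) Take $n=\lfloor(\kappa/C_0)^{1/4}\rfloor$, a prime $q\in[3000n^2,6000n^2]$, and a field $h$ as in Lemma 2.5. Then $d=O(n^5)$. Only $g_1$ and $g_2$ depend on $h$. At most three of the $\omega_j^r$ are nonzero in each block, so an exact evaluation can be simulated with at most nine queries to $h$.

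By Lemma 3.3, a successful output yields a zero of $h$ after $O(1)$ further queries. Repeating a method with $Q$ evaluations until a zero is found costs at most $18Q+O(1)$ queries in expectation. Lemma 2.5 gives $Q=\Omega(2^n)$. □

## 4 Application to the split equality problem

We return to (1.2). Assume that $\Omega\ne\emptyset$, that each $C_i$ lies in the unit ball of a Hilbert space $H_i$, and that $A_i$ is κ-regular on $C_i$. We may take κ and $1/\varepsilon$ to be integers.

The first lemma is a finite-difference form of the classical Jacobian condition for pseudo-monotonicity (Karamardian et al. 1993).

**Lemma 4.1** *If $A$ is κ-regular on $C$, then for $x\in C$ and all $y$,*
$$\langle Ay-Ax,y-x\rangle\ge-2\kappa^2\langle Ax,y-x\rangle^2 .$$

*Proof* Write $y-x=u+v$, with $u\perp Ax$ and $v$ parallel to $Ax$. Then $\|v\|\le|\langle Ax,y-x\rangle|$, and Definition 2.1 gives $\langle A(x+u)-Ax,u\rangle\ge\|u\|^2$. By Lipschitz continuity,
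$$\langle Ay-Ax,y-x\rangle\ge\|u\|^2-2\kappa\|u\|\|v\|-\kappa\|v\|^2\ge-2\kappa^2\|v\|^2 .\qquad\square$$

For $z=(x_1,\dots,x_m)$, let $D_iz$ have $A_ix_i/\kappa$ in position $i$ and zeros elsewhere. Then $\mathbf A=\kappa\sum_iD_i$. On Ω, each $D_i$ is 1-Lipschitz, has norm at most 1, and satisfies
$$\langle D_iz'-D_iz,z'-z\rangle\ge-\Lambda\langle D_iz,z'-z\rangle^2,\qquad\Lambda=2\kappa^3.\tag{4.1}$$
Fix $z_0\in\Omega$ and put
$$M=4m\Lambda+\frac{8m^2\kappa}\varepsilon,\qquad\alpha=\frac1{18M^2\Lambda^2},\qquad\delta=\frac1{8\Lambda},\qquad\eta=\frac{\alpha\delta}4,\qquad T=\frac M\eta=576M^3\Lambda^3 .$$

---

**Algorithm 4.2**

*Step 0:* Given a probability vector $p\in\mathbb R^m$, set $z=z_0$ and $w=0\in\mathbb R^m$.

*Step 1:* Compute $V=z-z_0+\sum_iw_iD_iz$, then $z^+=P_\Omega(z-\alpha V)$ and $d=z^+-z$.

*Step 2:* Compute $w_i^+=w_i(1+\Lambda\langle D_iz,d\rangle)+\eta p_i$ for each $i$.

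*Step 3:* Replace $(z,w)$ by $(z^+,w^+)$ and return to Step 1. Stop after $T$ passes.

---

**Lemma 4.3** *Let $W=\sum_iw_i$. At every stage, $w\ge0$, $W\le M$ and $\operatorname{dist}(0,V+N_\Omega(z))\le\delta$. At the end, $W\ge4m^2\kappa/\varepsilon$.*

*Proof* The three invariants hold initially. Assume them at some stage, and choose $\nu\in N_\Omega(z)$ with $\|V+\nu\|\le\delta$. Since $z=P_\Omega(z+\alpha\nu)$, we have $\|d\|\le\alpha\delta$. In particular $w^+\ge0$.

Write $V^+-V=u+\eta\sum_ip_iD_iz^+$, where
$$u=d+\sum_iw_i\big(D_iz^+-D_iz+\Lambda\langle D_iz,d\rangle D_iz^+\big).$$
By (4.1), $\langle u,d\rangle\ge\|d\|^2-M\Lambda\|d\|^3\ge\frac12\|d\|^2$. Also $\|u\|\le3M\Lambda\|d\|$. Hence $\|d-\alpha u\|\le(1-\alpha/4)\|d\|$.

The vector $\nu^+=-V-d/\alpha$ belongs to $N_\Omega(z^+)$, and
$$\|V^++\nu^+\|\le(1-\alpha/4)\delta+\eta=\delta .$$

Next put $\Psi=W+\frac\Lambda2\|z-z_0\|^2$. Direct expansion gives
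$$\Psi^+-\Psi=\eta+\Lambda\langle V,d\rangle+\tfrac\Lambda2\|d\|^2 .$$
The projection inequality gives $\langle V,d\rangle\le-\|d\|^2/\alpha$. Since $\langle\nu,d\rangle\le0$, we also have $\langle V,d\rangle\ge-\alpha\delta^2$. Therefore $\eta/2\le\Psi^+-\Psi\le\eta$.

As Ψ starts at 0, we get $W^+\le T\eta=M$, which closes the induction. At the end, $\|z-z_0\|^2\le4m$ gives $W\ge M/2-2m\Lambda=4m^2\kappa/\varepsilon$. □

**Theorem 4.4** *Under the assumptions of this section, the following statements hold.*

(i) *For $m=2$, an ε-solution of $VI(\Omega,\mathbf A)$ can be found with $\operatorname{poly}(\kappa,1/\varepsilon)$ exact evaluations and projections onto Ω, independently of the dimension.*

(ii) *For each fixed $m$, $\exp(\operatorname{poly}(\kappa,1/\varepsilon))$ such operations suffice.*

(iii) *For $m=3$ and $\varepsilon=1/\kappa$, both hardness conclusions of Theorem 3.5 hold, even when the $C_i$ are unit balls and $U_i=I$.*

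(iv) *They also hold for $m=2$ and $\varepsilon=1/\kappa$ if $\mathbf A$ is replaced by $\mathbf A+\mathbf B$, where $\mathbf B(x,y)=(Bx,By)$ and $B$ is a known affine, $\frac12$-strongly monotone, κ-Lipschitz map.*

*Proof* Suppose that a run ends with $|w_i-W/m|\le1$ for all $i$. By Lemma 4.3,
$$\operatorname{dist}\Big(0,\frac Wm\sum_iD_iz+N_\Omega(z)\Big)\le\delta+2\sqrt m+m\le4m .$$
Multiplying by $m\kappa/W$ shows that $z$ is an ε-solution. It remains to find such a run.

One pass is an $O_m(M\Lambda)$-Lipschitz function of $(z,w,p)$ on the states allowed by Lemma 4.3. So the final $w$ is Lipschitz in $p$, with constant $\exp(O_m(T\log(M\Lambda)))$. Moreover, $p_i=0$ implies $w_i=0$.

(i) The final value of $w_1-w_2$ is positive for $p=(1,0)$ and negative for $p=(0,1)$. Bisection reaches $|w_1-w_2|\le1$ after $O(T\log(M\Lambda))$ runs.

(ii) The map $p\mapsto w/W$ is continuous and sends every face of the simplex into itself. By a standard consequence of Sperner's lemma, it is onto. Some $p$ therefore gives equal weights, and a grid of $\exp(O_m(T\log(M\Lambda)))$ points contains a suitable $p$.

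(iii), (iv) Let $\Omega=\{(x,\dots,x):x\in C\}$. Its normal cone consists of the vectors $(\nu_i)$ with $\sum_i\nu_i\in N_C(x)$. The residual of a product operator on Ω is thus the residual of the sum on $C$, divided by $\sqrt m$. For (iii), apply Theorem 3.5 directly. For (iv), apply it with $B=A_3/2$. □

The operator $\mathbf B$ in (iv) has the form of the steepest descent operator in Lemma 4.2 of Jolaoso et al. (2020). In their algorithm its weight tends to zero. Part (iv) concerns the problem in which it keeps a fixed weight.

## 5 Examples

We close with two examples that can be checked by hand.

***Example 5.1*** Even the two-agent problem need not be pseudo-monotone or have a Minty solution. On $\mathbb R$ let
$$A_1x=\begin{cases}5(x+2),&x\le-1,\\4-x,&-1\le x\le1,\\x+2,&x\ge1,\end{cases}\qquad A_2x=-A_1(-x).$$
The operator $A_1$ is $x+2$ multiplied by a factor of at least 1. It follows that both operators are 5-regular on $[-1,1]$.

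On this interval their sum is $-2x$. The solution set is $\{-1,0,1\}$, which is not convex. No $\bar x$ satisfies $-2y(y-\bar x)\ge0$ for both $y=1$ and $y=-1$, so there is no Minty solution. Theorem 4.4(i) nevertheless applies.

***Example 5.2*** To see the geometry behind Construction 3.1, replace the $c_w$ by exactly orthonormal vectors and put $b_j=\sum_{v\preceq j}u_v$. Only the node at which two paths separate contributes to $\langle Sb_i,b_j\rangle$. Hence
$$\|b_j\|=\sqrt n,\qquad\langle Sb_i,b_j\rangle=\operatorname{sign}(j-i).$$
A single skew isometry thus orders $2^n$ points of norm $\sqrt n$ with margin 1. Each of $a_1$ and $a_2$ follows one such chain, and the two chains serve as the axes of an exponentially large grid.

***Remark 5.3*** The results have the following limits.

- The exponent $1/4$ in Theorem 3.5 is not claimed to be optimal. At accuracy $1/\kappa$, the number of evaluations for three agents is determined only as $\exp(\kappa^{\Theta(1)})$.
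- The upper bounds count exact evaluations and projections in real arithmetic, and they use the condition $\|A_ix\|\ge1$ on $C_i$. The lower bounds remain valid for any larger class of operators.
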